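# Differentiating the Residual: A Short, Elementary Proof of the Error Bounds for Probabilistic Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic unrolling fits latent Gaussian models by replacing matrix inversion with sampling and $I$ steps of a linear solver. Its main guarantee, due to Lin, Tolooshams, Atchadé and Ba, is that backpropagation through gradient descent or steepest descent lowers the gradient error from $\mathcal O(\rho^I)$ to $\mathcal O(I\rho^{2I})$. We give a short, self-contained proof, based on the fact that this error is the derivative of the residual energy. The proof covers every dimension, repeated eigenvalues, and backpropagation through the adaptive step size. It does not need the solver's Jacobian to converge, which we show can fail. We also prove the accompanying statistical bound in one paragraph, with an explicit constant.

## 1 Introduction

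Latent Gaussian models (LGMs) include factor analysis, sparse Bayesian learning and linear state-space models. Fitting one by gradient EM takes a matrix inversion for each data point. Lin et al. (2023) avoid this cost with *probabilistic unrolling*, which computes posterior means and samples by an iterative solver. Their central result (Proposition 5.2) says that differentiating through the solver doubles the exponent in the gradient error. A companion result (Proposition 5.1) bounds the sampling error.

Their argument has two stages. A general lemma on bilevel optimization reduces the problem to convergence of the solver's Jacobian. That convergence is then studied for each solver. For steepest descent, the calculation uses perturbation formulas for eigenvalues and eigenvectors. It is carried out in dimension two, and it holds the eigenbasis coefficients of the error fixed while differentiating.

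**Contributions** We prove both propositions by a more direct route. An exact identity replaces the bilevel lemma and settles gradient descent at once. For steepest descent, we use a monotone product of two coordinates, together with the derivative of the orthogonality relation between consecutive residuals. No implicit function theorem, Taylor remainder or spectral perturbation theory is needed, and every lemma is proved here.

The argument also gives a sharper conclusion for steepest descent: the error is $\mathcal O(I)$ times the square of the residual actually attained.

## 2 Background: Probabilistic Unrolling

An LGM has parameters $\theta\in\mathbb R^L$ and $N$ data points, each with a latent vector $z\in\mathbb R^D$. For each data point, the negative log-density of $z$ and the observed entries has the form
$$\tfrac12 z^\top A_\theta z-b_\theta^\top z+c_\theta .$$
We use only that $A_\theta$ is symmetric positive definite and that $A_\theta,b_\theta,c_\theta$ are differentiable. The posterior has covariance $\Sigma=A_\theta^{-1}$ and mean $\mu=\Sigma b_\theta$. The data index $n$ is omitted where possible.

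**Gradients** The exact EM gradient $g^\star$ is the gradient of
$$\tfrac12\mu^\top A_\theta\mu-b_\theta^\top\mu+\tfrac12\operatorname{Tr}(A_\theta\Sigma)+c_\theta$$
with $\mu$ and $\Sigma$ held fixed. Probabilistic unrolling draws $\delta_1,\dots,\delta_K\sim\mathcal N(0,A_\theta)$, independently across samples and data points. These draws are constants under differentiation. Let
$$F(\theta,\mu,\sigma_1,\dots,\sigma_K):=c_\theta+\Big(\tfrac12\mu^\top A_\theta\mu-b_\theta^\top\mu\Big)+\frac1K\sum_{k=1}^K\Big(\tfrac12\sigma_k^\top A_\theta\sigma_k-\delta_k^\top\sigma_k\Big). \tag{1}$$
Lin et al. (2023) define three estimates of $g^\star$.

- The *Monte Carlo gradient* $g^\#$ is the partial gradient of $F$ in $\theta$, at the solutions of $A_\theta\mu=b_\theta$ and $A_\theta\sigma_k=\delta_k$. These solutions satisfy $\sigma_k\sim\mathcal N(0,\Sigma)$.
- The *output gradient* $\widehat g^{\langle I\rangle}$ is the same partial gradient, at the approximations returned by $I$ solver steps.
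- The *network gradient* $\widetilde g^{\langle I\rangle}$ is the total gradient of $F$, with these approximations treated as functions of $\theta$.

**Solvers** For a system $Ax=u$, both solvers start at $x_0=0$ and set $x_{i+1}=x_i+\alpha_i r_i$, where $r_i:=u-Ax_i$. Hence
$$r_{i+1}=(\mathrm{Id}-\alpha_iA)\,r_i. \tag{2}$$
Gradient descent (GD) uses the constant step $\alpha=1/\lambda_{\max}(A)$. Steepest descent (SD) uses $\alpha_i=r_i^\top r_i/r_i^\top Ar_i$.

The SD step sizes may be *detached* (treated as constants) or *differentiated*, and we cover both cases. If a residual vanishes, the solver stops and only the executed steps are differentiated.

## 3 Method: Differentiating the Residual Energy

Apart from $c_\theta$, the objective (1) is a weighted sum of terms
$$s(\theta,x)=\tfrac12x^\top A_\theta x-u_\theta^\top x.$$
It therefore suffices to study one linear system and one coordinate of $\theta$. A dot denotes the total derivative in that coordinate, and $\partial_1 s$ denotes the partial derivative. Unmarked norms are Euclidean or spectral.

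Let $x$ be any differentiable approximation of $x^\#:=A^{-1}u$. Put $r:=u-Ax$ and $e:=A^{-1}r=x^\#-x$.

**Output Gradient** Substituting $x=x^\#-e$ into $\partial_1s=\frac12x^\top\dot Ax-\dot u^\top x$ gives
$$\widehat\Delta:=\partial_1s(\theta,x)-\partial_1s(\theta,x^\#)=e^\top(\dot u-\dot Ax^\#)+\tfrac12e^\top\dot Ae. \tag{3}$$

**Network Gradient** Completing the square gives the *residual energy*
$$E:=s(\theta,x)-s(\theta,x^\#)=\tfrac12r^\top A^{-1}r.$$
The total derivative of $s(\theta,x^\#)$ is $\partial_1s(\theta,x^\#)$, because the gradient in $x$ vanishes at $x^\#$. Since the derivative of $A^{-1}$ is $-A^{-1}\dot AA^{-1}$, we obtain
$$\widetilde\Delta:=\frac{d}{d\theta}s(\theta,x)-\partial_1s(\theta,x^\#)=\dot E=e^\top\dot r-\tfrac12e^\top\dot Ae. \tag{4}$$

In (4), $\dot r$ appears only through its inner product with $e$. We never have to control it along eigenvectors of $A$ that are absent from $r$.

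## 4 Related Work

**Differentiating Iterative Algorithms.** Gilbert (1992) studied convergence of the derivatives of fixed-point iterations. Ablin et al. (2020) established the faster convergence of backpropagated gradients for functions defined as a minimum, including the rate $I\rho^{2I}$ for GD. Scieur et al. (2022) analyzed unrolling on quadratics by differentiating residual polynomials, and our GD calculation is an instance of that idea. Identity (4) is the envelope theorem applied to a quadratic.

**Varying Step Sizes.** Griewank et al. (1993) treat varying preconditioners whose derivatives are assumed bounded. Mehmood and Ochs (2024) treat smooth, time-varying updates that are eventually contractive. For SD, boundedness of $\dot\alpha_i$ has to be proved, and the matrices $\mathrm{Id}-\alpha_iA$ need not be contractions.

**Dynamics of Steepest Descent.** Akaike (1959) proved that SD residual directions approach a two-cycle. Forsythe (1968), Pronzato et al. (2006) and Yu (2023) developed this theory, including the stability of the cycles. Lemma 5.3 is a quantitative form of this classical behavior, and we claim no novelty for the phenomenon. Its proof uses Akaike's increasing variance and the identity behind the inequality of Bhatia and Davis (2000). Colbrook et al. (2026) use related logarithmic combinations of spectral weights to handle two-step multipliers equal to $-1$ in restarted conjugate gradients.

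This paper adds (a) a reduction that avoids Jacobian convergence, and (b) a proof, from orthogonality, that the derivatives of the SD step sizes stay bounded.

## 5 Theoretical Analysis

Let $h^\star,h^\#,\widehat h^{\langle I\rangle},\widetilde h^{\langle I\rangle}$ be the averages of the four gradients over the data points. The total error of either computed gradient is at most the *statistical error* between $h^\star$ and $h^\#$, plus its *optimization error* relative to $h^\#$. The two propositions below carry the same numbers as in Lin et al. (2023).

### 5.1 Statistical Error

**Proposition 5.1.** *Define*
$$M^{(n,\ell)}:=(\Sigma^{(n)})^{1/2}\,\frac{\partial A^{(n)}_\theta}{\partial\theta_\ell}\,(\Sigma^{(n)})^{1/2},\qquad \xi:=\max_{n,\ell}\|M^{(n,\ell)}\|_F .$$
*Suppose that, with $0/0$ read as $0$,*
$$K\ge4\log(4NL)\,\max_\ell\frac{\max_n\|M^{(n,\ell)}\|^2}{\sum_n\|M^{(n,\ell)}\|_F^2}. \tag{5}$$
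*Then*
$$\Pr\left(\|h^\star-h^\#\|_\infty>\xi\sqrt{\frac{4\log(4NL)}{NK}}\right)\le\frac1N .$$

This is the original statement with its unspecified absolute constant set to $1/4$. The proof is in Appendix A.1.

### 5.2 Optimization Error

**Proposition 5.2.** *Fix $\theta$, the data and the draws. Let $\iota$ be the largest condition number of the matrices $A_\theta^{(n)}$. As $I\to\infty$,*
$$\|h^\#-\widehat h^{\langle I\rangle}\|=\mathcal O(\rho^I),\qquad \|h^\#-\widetilde h^{\langle I\rangle}\|=\mathcal O(I\rho^{2I}),$$
*where*
$$\rho_{\rm GD}=\frac{\iota-1}{\iota},\qquad \rho_{\rm SD}=\frac{\iota-1}{\iota+1}.$$
*For SD, this holds with detached or differentiated step sizes. Moreover, its network gradient error is $\mathcal O(IR_I^2)$, where $R_I$ is the largest residual norm among the $N(K+1)$ systems after $I$ steps.*

The proof is in Appendix A.2. Only the network gradient of SD needs more than (3) and (4), and for that case we use two lemmas.

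Fix an orthonormal eigenbasis of $A$ at the given $\theta$, with eigenvalues $\lambda_j$. This basis is never differentiated. Call a run of SD *settled* if its residuals are all nonzero and have the same support $J$ in this basis. By (2), a zero coordinate stays zero. Every run that does not stop is therefore settled after finitely many steps.

Write $v_i:=r_i/\|r_i\|$, and let $P$ be the projection onto the coordinates in $J$. From here on, $C$ denotes a constant that may change between occurrences but does not depend on iteration indices. The first lemma (proved in Appendix A.3) concerns the residuals. The second (proved in Appendix A.4) concerns their derivatives.

**Lemma 5.3.** *For a settled run, there are $C$ and $\gamma\in(0,1)$ such that, for all $I\ge i\ge0$ and $j\in J$,*
$$\text{(a)}\ \ \|r_i\|\le C\|r_{i+1}\|,\qquad \text{(b)}\ \ |v_{I,j}|\le C|v_{i,j}|,\qquad \text{(c)}\ \ \|v_{i+2}-v_i\|\le C\gamma^i .$$

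**Lemma 5.4.** *Let $r_0$ be any differentiable function of the parameter, and suppose the run is settled at $\theta$. Then $\sup_i|\dot\alpha_i|<\infty$, and $\|P\dot r_I\|\le CI\|r_I\|$ for all $I\ge1$.*

## 6 Examples

Three examples show the limits of the result for SD. None is used in the proofs.

### 6.1 The Factor $I$ Is Needed

Take $A=\operatorname{diag}(1,\theta)$ with $\theta>1$, and $u=(1,1)^\top$. Then $\alpha_i=2/(1+\theta)$ and $r_I=\rho^I(1,(-1)^I)^\top$, where $\rho=\rho_{\rm SD}$. With differentiated step sizes, (4) gives
$$\widetilde\Delta_I=\frac{d}{d\theta}\left[\frac{1+\theta^{-1}}2\,\rho^{2I}\right]=\left(\frac{2I}{\theta(\theta-1)}-\frac1{2\theta^2}\right)\rho^{2I}.$$

### 6.2 The Jacobian Need Not Converge

Take $A=\operatorname{diag}(1,3,\lambda)$ and $u=(1,1,\theta)^\top$. At $\theta=0$, we have $\alpha_i=1/2$ and $r_I=2^{-I}(1,(-1)^I,0)^\top$. Under either treatment of the step sizes,
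$$\dot r_{I,3}=(1-\lambda/2)^I.$$
The Jacobian error $-A^{-1}\dot r_I$ thus does not tend to zero for $\lambda=4$, and it diverges for $\lambda>4$. Hence the Jacobian estimate in Lemma 5.4 of Lin et al. (2023) does not hold for every SD run. The projection $P$ removes exactly this coordinate.

### 6.3 The Constant Must Depend on the Run

Proposition 5.2 cannot be made locally uniform in $\theta$. In Section 6.2, take $\lambda=54$ and differentiated step sizes. No residual vanishes, because the Rayleigh quotient $m_i=1/\alpha_i$ stays strictly between the extreme eigenvalues present in $u$.

Suppose that $\widetilde\Delta_i=\dot E_i$ were bounded uniformly in $i$ and in $\theta$ near $0$. Since $E_i(0)=\frac23 4^{-i}$, there would be an $\eta>0$ such that
$$1-\frac1{m_i\,v_i^\top A^{-1}v_i}=\frac{E_{i+1}}{E_i}\le\frac13\qquad\text{whenever } i<I \text{ and } 0\le\theta\le\eta4^{-I}.$$
So $m_i\,v_i^\top A^{-1}v_i\le3/2$, which excludes $v_{i,3}^2=1/2$. By continuity from $\theta=0$, we get $v_{i,3}^2<1/2$. It follows that $v_i^\top A^{-1}v_i\ge1/6$ and $m_i\le9$.

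At $\theta=\eta4^{-I}$, (2) now gives $|r_{I,3}|\ge\eta(5/4)^I$. This is impossible for large $I$, since SD decreases the energy.

## 7 Conclusion

The network gradient's error is the derivative of the residual energy. This identity gives the GD rate directly. For SD, it confines the analysis to the eigenvectors present in the residual, where orthogonality of consecutive residuals controls the derivatives. The rates stated by Lin et al. (2023) thus hold in every dimension, even when the Jacobian diverges.

## A Proofs for Section 5

### A.1 Proposition 5.1

We use the standard Chernoff argument for weighted chi-square sums, as in Laurent and Massart (2000).

*Proof.* Fix $\ell$ and put $T:=\log(4NL)$. For each data point,
$$g_\ell^\#-g_\ell^\star=\frac1{2K}\sum_k\big(\sigma_k^\top\dot A\sigma_k-\operatorname{Tr}(\dot A\Sigma)\big).$$
Expand the standard Gaussian vectors $\Sigma^{-1/2}\sigma_k$ in an orthonormal eigenbasis of $M^{(n,\ell)}$. This gives
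$$S:=2NK(h^\#_\ell-h^\star_\ell)=\sum_ja_j(Z_j^2-1),$$
where the $Z_j$ are independent standard normals and the $a_j$ list the eigenvalues of these $N$ matrices, each $K$ times. Let $V:=\sum_ja_j^2\le NK\xi^2$. If $V=0$, then $S=0$. Otherwise, put $y:=\frac12\sqrt{T/V}$, so that (5) gives $|ya_j|\le1/4$. For $|t|\le1/4$,
$$\log\mathbb E\,e^{t(Z_j^2-1)}=-t-\tfrac12\log(1-2t)\le2t^2.$$
Markov's inequality for $e^{\pm yS}$ therefore yields
$$\Pr\big(|S|>4\sqrt{TV}\big)\le2\exp\big(2y^2V-4y\sqrt{TV}\big)=2e^{-3T/2}\le\frac1{NL}.$$
Divide the threshold by $2NK$ and take a union bound over $\ell$. ∎

### A.2 Proposition 5.2

*Proof.* Each coordinate of either error is a fixed finite linear combination of terms (3) or (4). Both rates increase with the condition number, so it suffices to treat one system. The identities give
$$|\widehat\Delta_I|\le C\big(\|r_I\|+\|r_I\|^2\big),\qquad |\widetilde\Delta_I|\le|e_I^\top\dot r_I|+C\|r_I\|^2. \tag{6}$$
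If some residual vanishes, both errors are zero from then on. Assume that none does.

*Gradient descent.* Here $r_I=G^Iu$, where $G:=\mathrm{Id}-\alpha A$ has norm $\rho=\rho_{\rm GD}>0$. By the product rule,
$$\|r_I\|\le\rho^I\|u\|,\qquad \|\dot r_I\|\le\rho^I\|\dot u\|+I\rho^{I-1}\|\dot G\|\|u\|.$$
Substituting into (6) gives both rates.

*Steepest descent.* The step $\alpha_i$ minimizes the next energy. Compare it with $\alpha=2/(\lambda_{\min}+\lambda_{\max})$, for which $\mathrm{Id}-\alpha A$ has norm $\rho=\rho_{\rm SD}$ and commutes with $A$. This gives $E_{i+1}\le\rho^2E_i$, so $\|r_I\|=\mathcal O(\rho^I)$.

Apply Lemma 5.4 from the step at which the run becomes settled. For all later $I$, we have $e_I=Pe_I$, and hence
$$|e_I^\top\dot r_I|=|e_I^\top P\dot r_I|\le CI\|r_I\|^2.$$
Now (6) gives $\widehat\Delta_I=\mathcal O(\rho^I)$ and $\widetilde\Delta_I=\mathcal O(I\|r_I\|^2)=\mathcal O(I\rho^{2I})$. ∎

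### A.3 Lemma 5.3

*Proof.* Let $\lambda_-$ and $\lambda_+$ be the smallest and largest $\lambda_j$ with $j\in J$. Put
$$m_i:=1/\alpha_i=v_i^\top Av_i\in[\lambda_-,\lambda_+],\qquad \tau_i:=m_i\|r_{i+1}\|/\|r_i\|>0.$$
Then (2) reads
$$\tau_iv_{i+1}=(m_i\mathrm{Id}-A)v_i. \tag{7}$$
Taking inner products with $v_i$ and $v_{i+1}$ gives $v_i^\top v_{i+1}=0$ and $v_{i+1}^\top Av_i=-\tau_i$. Applying (7) at the next step gives $\tau_{i+1}v_i^\top v_{i+2}=\tau_i$. So $\tau_i$ is nondecreasing, with a limit $\tau$ satisfying $0<\tau\le\lambda_+-\lambda_-$. This proves (a), and also
$$|v_{i+1,j}|\le C|v_{i,j}|. \tag{8}$$

*(I) Extreme Coordinates.* Let $p(\lambda):=(\lambda-\lambda_-)(\lambda_+-\lambda)$ and $\varepsilon_i:=\sum_{j\in J}p(\lambda_j)v_{i,j}^2\ge0$. Under the weights $v_{i,j}^2$, the eigenvalues have mean $m_i$ and variance $\tau_i^2$. Hence $p(m_i)=\tau_i^2+\varepsilon_i$. For any $j,k\in J$ with $\lambda_j=\lambda_-$ and $\lambda_k=\lambda_+$, (7) gives
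$$|v_{i+1,j}\,v_{i+1,k}|=\big(1+\varepsilon_i/\tau_i^2\big)\,|v_{i,j}\,v_{i,k}|.$$
This product is positive, nondecreasing and at most $1$. Therefore $\sum_i\varepsilon_i<\infty$. Also, both coordinates stay bounded away from zero, which proves (b) for them.

*(II) Two Steps.* By (7), $v_{i+1}^\top A^2v_i=-\tau_i(m_i+m_{i+1})$, so
$$\tau_i(m_i+m_{i+1}-\lambda_--\lambda_+)=v_{i+1}^\top p(A)v_i=\mathcal O(\varepsilon_i).$$
The last bound follows from (8). Thus $m_{i+1}=\lambda_-+\lambda_+-m_i+\mathcal O(\varepsilon_i)$. Since $(m-\lambda)(\lambda_-+\lambda_+-m-\lambda)=p(m)-p(\lambda)$, two applications of (7) yield
$$\frac{v_{i+2,j}}{v_{i,j}}=\frac{\tau_i^2-p(\lambda_j)}{\tau_i\tau_{i+1}}+\mathcal O(\varepsilon_i),\qquad j\in J. \tag{9}$$

*(III) Interior Coordinates.* Let $j\in J$ have $p(\lambda_j)>0$. Then $v_{i,j}\to0$, because $\varepsilon_i\to0$. The ratio (9) tends to $1-p(\lambda_j)/\tau^2<1$.

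Suppose this limit were at most $-1$. Then $p(\lambda_j)-\tau_i^2\ge\tau^2\ge\tau_i\tau_{i+1}$, so
$$|v_{i+2,j}|\ge(1-C\varepsilon_i)|v_{i,j}|.$$
As $\sum_i\varepsilon_i<\infty$ and $v_{i,j}$ is never zero, this contradicts $v_{i,j}\to0$.

The limit therefore lies in $(-1,1)$. So $v_{i,j}$ decays geometrically, and $|v_{i+2,j}|\le|v_{i,j}|$ for all large $i$. Together with (8), this proves (b).

Finally, $p(A)v_i$ and $\varepsilon_i$ involve only interior coordinates, so both are $\mathcal O(\gamma^i)$ for some $\gamma\in(0,1)$. By (9),
$$v_{i+2}=(\tau_i/\tau_{i+1})\,v_i+\mathcal O(\gamma^i).$$
Taking norms gives $\tau_i/\tau_{i+1}=1+\mathcal O(\gamma^i)$, and (c) follows. ∎

### A.4 Lemma 5.4

*Proof.* Put $w_i:=P\dot r_i/\|r_i\|$. Differentiating (2) gives
$$\dot r_{i+1}=(\mathrm{Id}-\alpha_iA)\dot r_i-(\dot\alpha_iA+\alpha_i\dot A)r_i.$$
On a coordinate $j\in J$, the product $\prod_{i\le k<I}(\mathrm{Id}-\alpha_kA)$ acts as multiplication by $r_{I,j}/r_{i,j}$. By Lemma 5.3(b), this factor has absolute value at most $C\|r_I\|/\|r_i\|$. Unrolling the recursion, and using Lemma 5.3(a) and $\alpha_i\le1/\lambda_-$, we get
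$$\|w_I\|\le C\|w_0\|+C\sum_{i<I}\frac{\|(\dot\alpha_iA+\alpha_i\dot A)r_i\|}{\|r_{i+1}\|}\le C\sum_{i<I}\big(1+|\dot\alpha_i|\big),\qquad I\ge1. \tag{10}$$
For detached step sizes, $\dot\alpha_i=0$ and the proof is complete.

For differentiated step sizes, put $t_i:=w_i^\top v_{i+1}$. Differentiating the Rayleigh quotient $m_i$ and using (7) gives
$$\dot m_i=v_i^\top\dot Av_i-2\tau_it_i,\qquad\text{so}\qquad |\dot\alpha_i|=|\dot m_i|/m_i^2\le C(1+|t_i|). \tag{11}$$
For each $i$, the relation $r_i^\top r_{i+1}=0$ holds at all nearby parameter values. Its derivative, divided by $\|r_i\|\|r_{i+1}\|$, is $t_i+w_{i+1}^\top v_i=0$. Hence
$$t_{i+1}=-t_i+w_{i+1}^\top(v_{i+2}-v_i). \tag{12}$$
Let $B_i:=1+\max_{k\le i}|t_k|$. By (10) and (11), $\|w_{i+1}\|\le C(i+1)B_i$. Then (12) and Lemma 5.3(c) give
$$B_{i+1}\le\big(1+C(i+1)\gamma^i\big)B_i.$$
Since $\sum_i(i+1)\gamma^i<\infty$, the sequence $B_i$ is bounded. By (11), so is $\dot\alpha_i$, and (10) gives $\|w_I\|\le CI$. ∎
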